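\documentclass[11pt,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\cC{{\mathcal C}}
\def\sfh{{\mathsf h}}
\def\E{{\mathbb E}}
\def\RM{R_{\mathrm{MRRW}}}
\def\RH{R_{\mathrm H}}
\def\ii{{\mathrm i}}

\title[Grain-Correcting Codes Below the One-Eighth Threshold]{Upper Bounds on the Size of Grain-Correcting Codes Below the One-Eighth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study binary codes of length $n$ that correct $\tau n$ non-overlapping grain errors in the model of Mazumdar et al. Sharov and Roth showed that their optimal asymptotic rate is $1/2$ for $\tau\ge 1/8$. We prove that it is $1/2$ for all $\tau\ge 0.1068$, and that in this range the largest code has between $2^{\lceil n/2\rceil}$ and $(4+o(1))2^{\lceil n/2\rceil}$ words. For every $0<\tau<1/8$, we also strictly improve the Sharov--Roth rate bound, whichever bound for Hamming-metric codes is substituted into it.
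\end{abstract}

\maketitle

\section{Introduction}

In the model of high-density magnetic recording due to Mazumdar, Barg and Kashyap \cite{MBK}, a track of $n$ bit cells is partitioned into \emph{grains} of one or two adjacent cells. A grain holds a single bit. In a grain of two cells, the bit intended for the second cell is therefore replaced by the bit written in the first. Neither the encoder nor the decoder knows the partition. One asks for the largest size $M(n,t)$ of a code that can be decoded whenever at most $t$ grains have two cells, and for the corresponding asymptotic rate $R(\tau)$ when $t=\lceil\tau n\rceil$. Writing each information bit twice defeats every partition, so $R(\tau)\ge 1/2$. A basic question is for which $\tau$ one can do better than this repetition code.

Kashyap and Z\'emor \cite{KZ} bounded $M(n,t)$ and $R(\tau)$ from above using fractional coverings and an information-theoretic argument. The covering method was developed further in \cite{GYD}, \cite{FVY}, \cite{CK}. The best earlier upper bound on $R(\tau)$ known to us is that of Sharov and Roth \cite{SR15}. They fix every other bit of the codewords, which leaves a code of half the length correcting asymmetric errors. This gives
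\begin{equation}
R(\tau)\le \tfrac12\bigl(1+\RH(4\tau)\bigr),\qquad 0<\tau\le\tfrac18,
\label{eq:SR}
\end{equation}
where $\RH(\delta)$ is the optimal asymptotic rate of binary codes of relative Hamming distance $\delta$. In particular, $R(\tau)=1/2$ for $\tau\ge1/8$. They also show that $R(\tau)>1/2$ for $\tau$ up to $0.0668$. For $\tau<1/8$, the bound \eqref{eq:SR} is made explicit by inserting the bound of McEliece, Rodemich, Rumsey and Welch (MRRW) \cite{MRRW}. One may now also insert the 2026 improvements of that bound by OpenAI and by Alrabiah and Guruswami (see \cite{Barg}), or the subsequent ones in \cite{GJL}, \cite{Sal}. No such improvement can lower the threshold $1/8$, because $\RH(\delta)>0$ for all $\delta<1/2$.

We prove three results for a linear number of errors. The first is a closed-form upper bound on $R(\tau)$ (Theorem~\ref{thm:rate}), which gives
$$
R(\tau)=\tfrac12\qquad\text{for all }\tau\ge 0.1068 .
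$$
The second is that $M(n,t)\le(4+o(1))2^{\lceil n/2\rceil}$ for $t\ge0.1068\,n$ (Theorem~\ref{thm:size}). In this range, the repetition code is thus within $2+o(1)$ information bits of the optimum. The third is that \eqref{eq:SR} is strict for every $0<\tau<1/8$, by a margin that can be computed from $\tau$ (Theorem~\ref{thm:strict}). We do not improve the known bounds for fixed $t$.

We start from the reduction of \cite{SR15} and add two ingredients. First, a bit that differs from both of its neighbours need not be fixed. Releasing a fraction $p$ of the fixed bits in this way gains order $p\log(1/p)$ in rate, at a cost of order $p$ in distance. Second, the errors needed to confuse two of the resulting words may be shared unevenly between them, and this imbalance is no longer a difference of weights. We show that bounds of linear programming type survive the imbalance with no loss in the exponent.

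Section~\ref{sec:defs} sets up notation. Section~\ref{sec:clique} deals with the imbalance, and Section~\ref{sec:rate} derives the rate bound, which Table~\ref{tab} compares with earlier ones. Section~\ref{sec:size} bounds $M(n,t)$, and Section~\ref{sec:strict} shows that \eqref{eq:SR} is strict. Section~\ref{sec:conc} discusses the remaining gaps. Three technical lemmas are proved in the appendices.

\section{Definitions and Notation\label{sec:defs}}

We use the notation of \cite{KZ}. Put $\Sigma=\{0,1\}$ and $[n]=\{1,\dots,n\}$. A \emph{grain pattern} is a set $E\subseteq\{2,\dots,n\}$ with no two consecutive elements. It maps $\x\in\Sigma^n$ to the word $\phi_E(\x)$ whose $j$th bit is $x_{j-1}$ if $j\in E$, and $x_j$ otherwise. Words $\x,\y$ are \emph{$t$-confusable} if $\phi_E(\x)=\phi_{E'}(\y)$ for some grain patterns with $|E|,|E'|\le t$. A code is \emph{$t$-grain-correcting} if it contains no two distinct $t$-confusable words. The largest size of such a code of length $n$ is $M(n,t)$, and
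$$
R(\tau)=\limsup_{n\to\infty}\frac1n\log_2M(n,\lceil\tau n\rceil).
$$

We write $\omega$ for Hamming weight and $d$ for Hamming distance. Let $A_2(\ell,D)$ be the largest size of a binary code of length $\ell$ and minimum distance at least $D$, so that $\RH(\delta)=\limsup_\ell\frac1\ell\log_2A_2(\ell,\delta\ell)$. Let $S(\ell,w)$ be the sphere of words of length $\ell$ and weight $w$. We also set $V(\ell,w)=\sum_{i=0}^{w}\binom{\ell}{i}$ and $[a]^+=\max\{a,0\}$.

With $\sfh$ the binary entropy function, put $g(v)=\sfh\bigl(\frac12(1-\sqrt{1-v})\bigr)$ for $0\le v\le1$. Then $\sfh(a)=g(4a(1-a))$, and for $0<v<1$,
\begin{equation}
g'(v)=\frac{\operatorname{artanh}\sqrt{1-v}}{2\ln 2\,\sqrt{1-v}}\ \ge\ \frac1{2\ln2}\ >\ 0.72 .
\label{eq:gprime}
\end{equation}
The (second) MRRW bound on $\RH(\delta)$ is the continuous function
\begin{equation}
\RM(\delta)=\min_{0\le u\le 1-2\delta}\bigl[1+g(u^2)-g\bigl(u^2+2\delta(1+u)\bigr)\bigr].
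\label{eq:MRRW}
\end{equation}

The \emph{derivative} $\x'$ of $\x$ has bits $x'_j=x_{j-1}\oplus x_j$ for $2\le j\le n$. Thus $\phi_E$ flips exactly those bits $x_j$ for which $j\in E$ and $x'_j=1$. A position $j$ with $2\le j\le n-1$ is \emph{isolated} in $\x$ if $x'_j=x'_{j+1}=1$.

Call $\x$ and $\y$ \emph{compatible} if $x_1=y_1$ and there is no pair of adjacent positions on which one word reads $00$ and the other reads $11$. A \emph{clique} is a set of pairwise compatible words. A \emph{block} of $(\x,\y)$ is a maximal interval of positions at which the two words differ. If a block starts at $j\ge 2$, exactly one of $x'_j,y'_j$ equals $1$. The \emph{imbalance} of a compatible pair is the integer
$$
\Delta(\x,\y)=\sum_j\,(x'_j-y'_j),
$$
where $j$ runs over the first positions of the blocks of odd length. Descriptions of confusability like the following one go back to \cite{SR14}; see also \cite{GYD}.

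\begin{proposition}\label{prop:conf}
If $\x,\y$ are compatible and $d(\x,\y)+|\Delta(\x,\y)|\le2t$, then they are $t$-confusable.
\end{proposition}

\begin{proof}
Consider a block $\{j,\dots,k\}$. By compatibility, $j\ge2$ and $x'_i=y'_i=1$ for $j<i\le k$. Assign the positions $j,j+1,\dots,k$ alternately to the two words, starting with the word whose derivative at $j$ is $1$. Let $E$ and $E'$ be the sets assigned to $\x$ and $\y$ over all blocks. Distinct blocks are not adjacent, so $E$ and $E'$ are grain patterns. Each position of disagreement is flipped in exactly one word, and no other position is flipped. Hence $\phi_E(\x)=\phi_{E'}(\y)$. Finally, $|E|+|E'|=d(\x,\y)$ and $|E|-|E'|=\Delta(\x,\y)$.
\end{proof}

\section{An Upper Bound for Codes within a Clique\label{sec:clique}}

If $\Delta$ vanished identically, a $t$-grain-correcting code inside a clique would have minimum distance greater than $2t$. In this section we show that, for the purpose of bounds of MRRW type, one may proceed almost as if it did.

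\subsection{Kernels and the Imbalance}
We write $H\succeq0$ if the Hermitian matrix $H$ is positive semidefinite, and $J$ for the all-ones matrix. For $r>0$, a \emph{$(D,r)$-kernel} on a set $\Omega\subseteq\Sigma^n$ is a real symmetric matrix $Q$, indexed by $\Omega$, such that
\begin{itemize}
\item[(K1)] $Q(\x,\y)\ge0$ and $Q(\x,\x)=1$ for all $\x,\y\in\Omega$;
\item[(K2)] $Q-J/r\succeq0$;
\item[(K3)] the matrix with entries $(D-d(\x,\y))\,Q(\x,\y)$ is positive semidefinite.
\end{itemize}
These are the familiar properties of the certificates in the linear programming method; see, e.g., \cite[Section~4]{Barg}. They are preserved by restricting to a subset, applying a Hamming isometry, or increasing $D$ or $r$.

\begin{theorem}\label{thm:clique}
For every $\eta\in(0,1)$ there is a constant $c(\eta)$ with the following property. If a $t$-grain-correcting code $\cC\subseteq\Sigma^n$ is a clique and has a $(D,r)$-kernel with $D\le 2t-3\eta n$, then $|\cC|\le c(\eta)\,r$.
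\end{theorem}

In Plotkin-type bounds for general channels \cite{WBBJ}, asymmetric pairs are excluded by Ramsey's theorem and a theorem of Koml\'os \cite{Kom}. The proof below serves the same purpose for codes of positive rate.

\begin{proof}
Let $Q$ be the kernel and $Z$ the sum of its entries. Draw $(\x,\y)\in\cC^2$ with probability $Q(\x,\y)/Z$, and put $\bar d=\E[d(\x,\y)]/n\le 1$. By (K3), $\bar dn\le D$. By (K2), $Z\ge|\cC|^2/r$, so
\begin{equation}
\Pr[\x=\y]=|\cC|/Z\le r/|\cC| .
\label{eq:diag}
\end{equation}
Since $Q\succeq0$, we also have
\begin{equation}
\E[H(\x,\y)]=\operatorname{tr}(QH)/Z\ge0\qquad\text{whenever }H\succeq0 .
\label{eq:pos}
\end{equation}
We will bound $\Pr[\x=\y]$ from below in terms of the constants
$$
L=\lceil1/\eta\rceil,\qquad N=\lceil2\pi^2/\eta^2\rceil,\qquad b=2^{L+2}N,\qquad k=(b+\ln 4N)/\eta .
$$

For $2\le j\le n$, let $T_j(\x,\y)=x'_j-y'_j$ if a block of odd length at most $L$ starts at $j$, and $T_j(\x,\y)=0$ otherwise. Put $\theta=\frac1n\sum_jT_j\in[-1,1]$. At most $n/L$ blocks are longer than $L$, so
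\begin{equation}
|\Delta|\le(|\theta|+\eta)\,n .
\label{eq:trunc}
\end{equation}
The function $T_j$ depends only on the restrictions of $\x$ and $\y$ to the window $\{j-1,\dots,j+L\}\cap[n]$. As a matrix indexed by these restrictions, it is antisymmetric, has entries in $\{0,\pm1\}$, and has order at most $2^{L+2}$. Hence, with $\ii=\sqrt{-1}$, the matrix $\ii lT_j$ is Hermitian of norm at most $b$ for every integer $|l|\le N$. Adding $b$ times the identity makes it positive semidefinite.

Let $U(\x,\y)\in[0,n]$ be the number of $j$ for which $\x$ and $\y$ agree on the whole $j$th window. Summing over $j$ gives $bU+\ii ln\theta\succeq0$, now as a matrix indexed by $\cC$. The matrix with entries $n-d(\x,\y)$ counts agreeing coordinates, so it too is positive semidefinite. By the Schur product theorem, the entrywise exponential of a positive semidefinite matrix is positive semidefinite. Applying this to $\frac1n[k(n-d)+bU+\ii ln\theta]$ and using \eqref{eq:pos}, we get
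\begin{equation}
\E\bigl[f e^{\ii l\theta}\bigr]\ge0\quad\text{for }|l|\le N,\qquad\text{where } f=e^{(bU-kd)/n}.
\label{eq:fourier}
\end{equation}

Now consider the Fej\'er polynomial
$$
\Psi(\theta)=\sum_{|l|<N}\Bigl(1-\frac{|l|}N\Bigr)e^{\ii l\theta}=\frac{\sin^2(N\theta/2)}{N\sin^2(\theta/2)} .
$$
It is at most $N$ everywhere, and at most $\pi^2/(N\eta^2)\le\frac12$ for $\eta\le|\theta|\le1$. By \eqref{eq:fourier}, discarding the terms with $l\ne0$ cannot increase $\E[f\Psi(\theta)]$. Therefore
$$
\E[f]\ \le\ \E[f\Psi(\theta)]\ \le\ N\,\E\bigl[f\mathbf 1_{|\theta|<\eta}\bigr]+\tfrac12\E[f].
$$
Jensen's inequality gives $\E[f]\ge e^{-k\bar d}$, and so $\E[f\mathbf 1_{|\theta|<\eta}]\ge e^{-k\bar d}/(2N)$. Whenever $d>(\bar d+\eta)n$, we have $f\le e^{b-k\eta-k\bar d}=e^{-k\bar d}/(4N)$. The event
$$
\mathcal G=\{\,|\theta|<\eta,\ \ d\le(\bar d+\eta)n\,\}
$$
thus satisfies $\E[f\mathbf 1_{\mathcal G}]\ge e^{-k\bar d}/(4N)$. As $f\le e^b$ and $\bar d\le1$, it follows that $\Pr[\mathcal G]\ge e^{-b-k}/(4N)$.

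On $\mathcal G$, \eqref{eq:trunc} gives $d+|\Delta|\le D+3\eta n\le2t$, so $\x=\y$ by Proposition~\ref{prop:conf}. Comparing with \eqref{eq:diag} proves the theorem with $c(\eta)=4Ne^{b+k}$.
\end{proof}

\subsection{Kernels on Products of Spheres}
Call a triple $(a,\delta,\rho)$ \emph{attainable} if every sequence of spheres $S(\ell,w)$ with $\ell\to\infty$ and $w/\ell\to a$ has $(\delta\ell+o(\ell),\,2^{\rho\ell+o(\ell)})$-kernels. The next lemma puts classical tools into this language. Part (b) is the constant-weight construction of \cite{MRRW}, and part (c) is a form of Bassalygo--Elias averaging.

\begin{lemma}\label{lem:tools}
\begin{itemize}
\item[(a)] If $\Omega_i$ has a $(D_i,r_i)$-kernel for $i=1,2$, then $\Omega_1\times\Omega_2$ has a $(D_1+D_2,r_1r_2)$-kernel.
\item[(b)] If $a\in[0,1]$, $u\ge0$ and $u^2\le4a(1-a)$, then
$\Bigl(a,\ \frac{4a(1-a)-u^2}{2(1+u)},\ g(u^2)\Bigr)$ is attainable.
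\item[(c)] Let $(a_i,\delta_i,\rho_i)$, $i=1,2$, be attainable, and let $(a,\delta,\rho)$ be their convex combination with weights $\sigma$ and $1-\sigma$. Then
$\bigl(a,\ \delta,\ \rho+\sfh(a)-\sigma\sfh(a_1)-(1-\sigma)\sfh(a_2)\bigr)$ is attainable.
\end{itemize}
\end{lemma}

We also need to quantify the gain when some of the coordinates are biased. For $0\le\beta\le s\le1$, put $\mu(s,\beta)=(s-2\beta)^2/s$, with $\mu(0,0)=0$. Throughout, $\kappa=0.35$.

\begin{lemma}\label{lem:bias}
Let $0<\delta\le0.38$. Suppose that, as $m\to\infty$, we have $\ell_1/m\to s$, $\ell_2/m\to1-s$ and $w_1/m\to\beta$, and that $w_2/m$ converges. Then $S(\ell_1,w_1)\times S(\ell_2,w_2)$ has a $(\delta m+o(m),\,2^{\rho m+o(m)})$-kernel, where
$$
\rho=\bigl[\RM(\delta)-\kappa\,\mu(s,\beta)\bigr]^+ .
$$
\end{lemma}

Both lemmas are proved in Appendix~A.

\section{An Upper Bound on $R(\tau)$\label{sec:rate}}

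\subsection{Covering a Code by Cliques}
From now on, $n\ge4$ and $m=n/2$. Let $B$ consist of either the even or the odd integers in $\{2,\dots,n-1\}$. We call the positions in $B$ \emph{free}, and those in $A=[n]\setminus B$ \emph{anchors}. Both sets have size $m+O(1)$, and $|B|\le m$. Each free position lies between two anchors.

Let $E$ be any set of anchors that are isolated in $\x$. Its elements have the same parity, so it is a grain pattern, and $\phi_E$ flips all of them. The restriction $\z\in\Sigma^A$ of $\phi_E(\x)$ to $A$ will be called a \emph{label} of $\x$. The reduction of \cite{SR15} corresponds to allowing only $E=\emptyset$.

Words with a common label $\z$ form a clique. Indeed, they all begin with $z_1$. Moreover, any pair $\{j,j+1\}$ contains an anchor $i$. If $x_j=x_{j+1}$, then $i$ is not isolated in $\x$, and so $x_j=x_{j+1}=z_i$. Thus only one of $00$ and $11$ can occur on this pair.

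A word with many isolated anchors has many labels. The following double count, in the spirit of the fractional coverings of \cite{KZ}, exploits this.

\begin{lemma}\label{lem:cover}
Let $\cC\subseteq\Sigma^n$ be nonempty and let $P\ge0$ be an integer. There exist a choice of $B$, a subset $\cC^*\subseteq\cC$, and non-negative integers $I,e,\ell_1,\ell_2,w_1,w_2$, with $e\le\min\{I,P\}$, $w_1\le I$ and $\ell_1+\ell_2=|B|$, such that:
\begin{itemize}
\item[(a)] Every word of $\cC^*$ has exactly $I$ isolated anchors and at most $I$ isolated free positions.
\item[(b)] The words of $\cC^*$ have a common label $\z$, from which each differs in exactly $e$ anchors.
\item[(c)] Exactly $\ell_1$ free positions $j$ satisfy $z_{j-1}=z_{j+1}$. Every $\x\in\cC^*$ has $x_j\ne z_{j-1}$ at exactly $w_1$ of them, and has weight $w_2$ on the other $\ell_2$ free positions.
\item[(d)] $\displaystyle|\cC|\le16(n+1)^5\binom{|B|}{\ell_1}\frac{|\cC^*|}{V(I,P)}$.
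\end{itemize}
\end{lemma}

\begin{proof}
For each word, one of the two choices of $B$ makes at least half of its isolated positions anchors. Hence we can fix $B$ and $I$ so that at least $|\cC|/(2(n+1))$ words satisfy (a). Each of these words $\x$ has $V(I,P)$ sets $E$ of at most $P$ isolated anchors. Each pair $(\x,E)$ determines a label $\z$ and numbers $e,\ell_1,w_1,w_2$ as in (b) and (c).

These numbers take at most $(n+1)^4$ values, and we fix the most frequent. At most $8\binom{|B|}{\ell_1}$ labels have the given $\ell_1$, since $\z$ is determined by the set $\{j\in B:z_{j-1}=z_{j+1}\}$ and its bits at the positions $1$, $n$ and $\min B-1$. Fix the most frequent label, and let $\cC^*$ be the set of words in the remaining pairs. Since $\x$ and $\z$ determine $E$, we obtain (d).

Finally, $w_1$ counts the free positions isolated in $\phi_E(\x)$. A flipped anchor agrees with both of its neighbours, so such a position is not adjacent to $E$. It is therefore isolated in $\x$ as well, which gives $w_1\le I$.
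\end{proof}

\subsection{Asymptotics}
Fix $\tau$, and let
\begin{equation}
0\le p\le\tfrac1{40},\qquad 0<\delta\le0.38,\qquad \delta+2p(1-p)<4\tau .
\label{eq:param}
\end{equation}
Take any sequence of nonempty $\lceil\tau n\rceil$-grain-correcting codes $\cC$ whose lengths $n$ tend to infinity. Apply Lemma~\ref{lem:cover} to each with $P=\lfloor pm\rfloor$. Pass to a subsequence along which $\frac1m\log_2|\cC|$ tends to its upper limit and all the integers in the lemma, divided by $m$, converge. Write
$$
I/m\to\alpha,\qquad \ell_1/m\to s,\qquad w_1/m\to\beta ,
$$
so that $\beta\le\min\{\alpha,s\}$. Then $\frac1m\log_2V(I,P)$ tends to
$$
\Gamma_p(\alpha)=\begin{cases}\alpha&\text{if }\alpha\le2p,\\ \alpha\,\sfh(p/\alpha)&\text{if }\alpha>2p,\end{cases}
$$
which is a non-decreasing function of $\alpha$.

By parts (b) and (c) of the lemma, $\cC^*$ is a clique and is isometric to a subset of
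$$
S(|A|,e)\times S(\ell_1,w_1)\times S(\ell_2,w_2).
$$
Lemma~\ref{lem:tools}(b) with $u=0$ gives the first factor a $(2p(1-p)m+o(m),\,2^{o(m)})$-kernel. Lemma~\ref{lem:bias} supplies a kernel on the product of the other two. By Lemma~\ref{lem:tools}(a), $\cC^*$ has a $(D,2^{\rho m+o(m)})$-kernel, with $\rho$ as in Lemma~\ref{lem:bias} and $D=(\delta+2p(1-p))m+o(m)$. Since $2\lceil\tau n\rceil\ge4\tau m$, the last condition in \eqref{eq:param} lets us apply Theorem~\ref{thm:clique} with a fixed $\eta>0$ for all large $n$. Together with Lemma~\ref{lem:cover}(d), this yields
\begin{equation}
\limsup\frac1m\log_2|\cC|\ \le\ \sfh(s)-\Gamma_p(\alpha)+\bigl[\RM(\delta)-\kappa\mu(s,\beta)\bigr]^+ .
\label{eq:raw}
\end{equation}

A code can make $\Gamma_p(\alpha)$ small by having few isolated positions. The next lemma, proved in Appendix~B, shows that it then loses enough in the other terms.

\begin{lemma}\label{lem:opt}
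For $0\le p\le\frac1{40}$ and $0\le\beta\le s\le1$,
$$
1-\sfh(s)+\kappa\mu(s,\beta)+\Gamma_p(\beta)\ \ge\ \Gamma_p\bigl(\tfrac29\bigr)=\tfrac29\,\sfh\bigl(\tfrac{9p}2\bigr).
$$
\end{lemma}

Since $\Gamma_p(\alpha)\ge\Gamma_p(\beta)$, we deduce from \eqref{eq:raw} that
\begin{equation}
\limsup\frac1m\log_2|\cC|\ \le\ \max\Bigl\{\sfh(s)-\Gamma_p(\alpha),\ \ 1+\RM(\delta)-\tfrac29\sfh\bigl(\tfrac{9p}2\bigr)\Bigr\}.
\label{eq:main}
\end{equation}
The first term in the maximum is at most $1$. Recalling that $m=n/2$, and using the continuity of $\RM$ to allow equality in the last condition of \eqref{eq:param}, we arrive at our rate bound.

\begin{theorem}\label{thm:rate}
If $0\le p\le\frac1{40}$, $0<\delta\le0.38$ and $\delta+2p(1-p)\le4\tau$, then
$$
R(\tau)\ \le\ \frac12+\frac12\Bigl[\RM(\delta)-\frac29\,\sfh\Bigl(\frac{9p}2\Bigr)\Bigr]^+ .
$$
\end{theorem}

\begin{corollary}\label{cor:half}
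$R(\tau)=\frac12$ for all $\tau\ge0.1068$.
\end{corollary}

\begin{proof}
Take $p=\frac1{40}$, and define $\delta<\frac12$ by $(1-2\delta)^2=0.0591=4\cdot0.015\cdot0.985$. As $0.2431^2<0.0591$, we have $\delta<0.37845$. Hence $\delta+2p(1-p)<0.4272=4\cdot0.1068$, and \eqref{eq:param} holds. Choosing $u=1-2\delta$ in \eqref{eq:MRRW} gives
\begin{equation}
\RM(\delta)\le\sfh(0.015)<0.1124<0.1127<\tfrac29\,\sfh\bigl(\tfrac9{80}\bigr).
\label{eq:numbers}
\end{equation}
Thus $R(\tau)\le\frac12$, and the repetition code gives equality.
\end{proof}

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|}\hline
$\tau$ & 0.025 & 0.05 & 0.075 & 0.1 & 0.1068\\ \hline\hline
$\overline R(\tau)$ of \cite[Section 7]{KZ} & 0.858 & 0.768 & 0.701 & 0.650 & 0.639\\ \hline
\eqref{eq:SR} with $\RM$ \cite{SR15} & 0.847 & 0.731 & 0.626 & 0.541 & 0.524\\ \hline
Theorem~\ref{thm:rate} & 0.842 & 0.724 & 0.616 & 0.522 & 0.5\\ \hline\hline
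$p$ & 0.006 & 0.01 & 0.0125 & 0.022 & 0.025\\ \hline
$u$ & 0.1 & 0.25 & $1-2\delta$ & $1-2\delta$ & $1-2\delta$\\ \hline
\end{tabular}
\end{center}
\caption{Upper bounds on $R(\tau)$, rounded up. The last two rows give the parameters used in Theorem~\ref{thm:rate} and in \eqref{eq:MRRW}, with $\delta=4\tau-2p(1-p)$.}
\label{tab}
\end{table}

Table~\ref{tab} gives some numerical values. Its first row is the bound that follows from Conjecture~4.1 in the arXiv version of \cite{KZ}. On this range it is stronger than both rate bounds proved in that version.

We can also compare with the full strength of Delsarte's linear program. Salmon \cite{Sal} showed that its exponent at $\delta=\frac12-\frac1\pi$ is exactly $\frac12$. Inserted in \eqref{eq:SR}, it therefore gives $R(\tau)\le0.75$ at $\tau=\frac18-\frac1{4\pi}$. Theorem~\ref{thm:rate}, with $p=0.01$ and $u=0.22$, gives $R(\tau)<0.744$ there.

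\section{An Upper Bound on $M(n,t)$\label{sec:size}}

In the range of Corollary~\ref{cor:half}, inequality \eqref{eq:main} shows that nearly all words of a large code have few runs and few isolated positions. This allows us to determine $M(n,t)$ up to a constant factor.

Call $\x\in\Sigma^n$ \emph{smooth} if $\omega(\x')\le0.26\,n$ and $\x$ has at most $0.001\,n$ isolated positions. For smooth words, we combine the reduction of \cite{SR15} with a Plotkin-type bound for five words under asymmetric errors. Bounds of this kind for codes of fixed size are studied in \cite{LLP}.

\begin{lemma}\label{lem:five}
If $t\ge0.1068\,n$, a $t$-grain-correcting code of length $n$ has at most $4\cdot2^{\lceil n/2\rceil}$ smooth words.
\end{lemma}

\begin{proof}
Otherwise, five smooth codewords $\x_1,\dots,\x_5$ agree at all odd positions. Let $Z_i$ be the set of even positions at which the derivative of $\x_i$ is $1$, and number the words so that $|Z_1|\ge\dots\ge|Z_5|$. For $i<k$, we have
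$$
\phi_{Z_i\setminus Z_k}(\x_i)=\phi_{Z_k\setminus Z_i}(\x_k)\qquad\text{and}\qquad|Z_i\setminus Z_k|\ge|Z_k\setminus Z_i| .
$$
Hence $|Z_i\setminus Z_k|\ge t+1$. In the cyclically ordered list
$$
Z_1\setminus Z_2,\quad Z_2\setminus Z_3,\quad Z_3\setminus Z_4,\quad Z_4\setminus Z_5,\quad Z_2\setminus Z_4,
$$
neighbouring sets are disjoint. No position lies in more than two of them, so $2\,|\bigcup_iZ_i|\ge5(t+1)\ge0.534\,n+5$.

On the other hand, at most $0.26\,n$ even positions lie between two unequal bits. Any other element of $Z_i$, apart from $n$, is isolated in $\x_i$. Therefore $|\bigcup_iZ_i|\le0.265\,n+1$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:size}
There is a constant $\gamma>0$ such that, for all sufficiently large $n$ and all $t\ge0.1068\,n$,
$$
M(n,t)\le(4+2^{-\gamma n})\,2^{\lceil n/2\rceil}.
$$
\end{theorem}

\begin{proof}
For each $n$, let $\cC$ be a largest $\lceil0.1068\,n\rceil$-grain-correcting code without smooth words. By Lemma~\ref{lem:five}, it suffices to show that $\limsup\frac1m\log_2|\cC|<1$. Apply \eqref{eq:main} to this sequence, with $p$ and $\delta$ as in the proof of Corollary~\ref{cor:half}. The second term of the maximum is less than $1$ by \eqref{eq:numbers}. So is the first, if $\alpha>0$.

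Suppose that $\alpha=0$. Along the chosen subsequence, a word $\x\in\cC^*$ has at most $2I=o(n)$ isolated positions. As it is not smooth, $\omega(\x')>0.52\,m$ for large $n$. Let $E$ be the set of anchors at which $\x$ differs from the common label. The derivative of $\phi_E(\x)$ has weight at most $\ell_2+2w_1+2$, where the last term accounts for the two ends of the word. Hence
$$
\omega(\x')\le\ell_2+2w_1+2+2e\le\ell_2+4I+2 .
$$
It follows that $s\le0.48$, and the first term of the maximum is again less than $1$.
\end{proof}

The following elementary lower bound shows that the constant $4$ is within a factor of two of the truth when $n$ is even and $0.1068\le\tau<1/8$. Its first assertion is the repetition bound of \cite{MBK}.

\begin{proposition}\label{prop:lower}
For all $t$, $M(n,t)\ge2^{\lceil n/2\rceil}$. For fixed $\tau<\frac18$,
$$
M(n,\lceil\tau n\rceil)\ge(1-o(1))\bigl(2^{\lceil n/2\rceil}+2^{\lfloor n/2\rfloor}\bigr).
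$$
\end{proposition}

\begin{proof}
For $i=0,1$, let $\cC_i$ be the set of words with $x'_n=0$ and $x'_j=0$ for all $j\equiv i\pmod2$. The two sets have sizes $2^{\lceil n/2\rceil}$ and $2^{\lfloor n/2\rfloor}$, in some order. No grain pattern changes the first bit or a bit whose derivative is prescribed to be $0$, and these bits determine the word. So each $\cC_i$ corrects any number of grain errors.

Let $t=\lceil\tau n\rceil$, and keep only the words with $\omega(\x')>2t$. The derivative weight is concentrated around $n/4$, so a fraction $1-o(1)$ of each $\cC_i$ is kept. Kept words $\x\in\cC_0$ and $\y\in\cC_1$ have derivatives with disjoint supports. Hence $d(\x,\y)\ge\frac12d(\x',\y')>2t$, and they are not $t$-confusable.
\end{proof}

\section{An Upper Bound on $R(\tau)$ from Hamming-Metric Codes\label{sec:strict}}

Theorem~\ref{thm:rate} is tied to the MRRW kernels. With a cruder treatment of the imbalance, Lemma~\ref{lem:cover} improves \eqref{eq:SR} itself, and hence every bound that can be derived from it.

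\begin{theorem}\label{thm:strict}
For every $0<\tau<\frac18$ there is an $\varepsilon(\tau)>0$, given by \eqref{eq:eps1} and \eqref{eq:eps2} below, such that
$$
R(\tau)\le\tfrac12\bigl(1+\RH(4\tau)\bigr)-\varepsilon(\tau).
$$
\end{theorem}

\begin{proof}
Put $\delta=4\tau$ and $\rho=\RH(\delta)$. By the Gilbert--Varshamov bound, $\rho\ge1-\sfh(\delta)>0$. Choose $\alpha_1\in(0,\frac14)$, and then $p\in(0,\min\{\alpha_1/2,\delta/8\})$, so small that
\begin{align}
\varepsilon_1&:=1-\log_2\bigl(1+2^{\sfh(\delta)-1}\bigr)-\sfh(\alpha_1)>0,\label{eq:eps1}\\
\varepsilon_2&:=\alpha_1\sfh(p/\alpha_1)-8p/\delta>0.\label{eq:eps2}
\end{align}
The second choice is possible because $\alpha_1\sfh(p/\alpha_1)\ge p\log_2(\alpha_1/p)$. We prove the theorem with $\varepsilon(\tau)=\frac12\min\{\varepsilon_1,\varepsilon_2\}$.

Two observations are needed. First, shortening a code to length $\min\{\ell,\lfloor D/\delta\rfloor\}$ gives, uniformly in $\ell\le m$ and $D>0$,
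\begin{equation}
\log_2A_2(\ell,D)\le\rho\ell+[\ell-D/\delta]^++o(m).
\label{eq:short}
\end{equation}

Second, let $\cC^*$ be obtained by Lemma~\ref{lem:cover} from a $t$-grain-correcting code, where $t=\lceil\tau n\rceil$. Put $\nu(\x)=\sum_{j\in B}x'_j$, and let $\x\ne\y$ in $\cC^*$ satisfy $\nu(\x)=\nu(\y)$. Their derivatives differ only at the first position of each block and at the position following it. A block without anchors is a single free position $j$. It contributes $x'_j-y'_j$ both to $\Delta(\x,\y)$ and to $\nu(\x)-\nu(\y)$. The words differ in at most $2P$ anchors, so there are at most $2P$ other blocks. Each of these contributes at most $1$ to the first quantity and at most $2$ to the second, in absolute value. Hence $|\Delta(\x,\y)|\le6P$, and Proposition~\ref{prop:conf} gives $d(\x,\y)>2t-6P$. Consequently,
\begin{equation}
\x\text{ and }\y\text{ differ in more than }\delta m-8P\text{ free positions.}
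\label{eq:free}
\end{equation}

Now split a $t$-grain-correcting code into two parts. The first consists of the words having at most $\alpha_1m$ isolated positions of each parity. Apply Lemma~\ref{lem:cover} to it with $P=0$. Divide $\cC^*$ according to the value of $\nu$ and the bits at the $\ell_1$ free positions lying between equal anchors. Since $w_1\le\alpha_1m$, there are at most $2^{\sfh(\alpha_1)m+o(m)}$ classes. By \eqref{eq:free} and \eqref{eq:short}, each has at most $A_2(\ell_2,\delta m)\le2^{\rho\ell_2+o(m)}$ words. The first part therefore has size at most $2^{\rho_1m+o(m)}$, where
$$
\rho_1=\sfh(\alpha_1)+\max_{0\le s\le1}[\sfh(s)+(1-s)\rho]=\sfh(\alpha_1)+\log_2(1+2^\rho)\le1+\rho-\varepsilon_1 .
$$

Apply Lemma~\ref{lem:cover} to the second part with $P=\lfloor pm\rfloor$. Here $I>\alpha_1m$. By \eqref{eq:free}, $|\cC^*|\le(n+1)A_2(|B|,(\delta-8p)m)$. Hence, by \eqref{eq:short}, the second part has size at most $2^{\rho_2m+o(m)}$, where
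$$
\rho_2=1-\alpha_1\sfh(p/\alpha_1)+\rho+8p/\delta=1+\rho-\varepsilon_2 .
$$
Adding the two estimates completes the proof.
\end{proof}

\section{Concluding Remarks\label{sec:conc}}

Let $\tau^*=\inf\{\tau:R(\tau)=\frac12\}$. Corollary~\ref{cor:half} and the lower bound of \cite{SR15} give
$$
0.0668\le\tau^*\le0.1068 ,
$$
where the upper end was previously $0.125$. Further progress on the upper end eventually meets the classical problem for the Hamming metric. A code of minimum distance $2t+1$ corrects $t$ grain errors, so $\RH(\delta)\le\frac12$ for all $\delta>2\tau^*$. A proof that $\tau^*<\frac14-\frac1{2\pi}\approx0.0908$ would thus place the half-rate point of binary codes below the value $\frac12-\frac1\pi$ given by Delsarte's linear program \cite{Sal}. Corollary~\ref{cor:half} covers a little more than half of the distance from $1/8$ to this mark.

The exact value of $\tau^*$ remains open, as does the exact constant in Theorem~\ref{thm:size}. For fixed $\tau\in[0.1068,\frac18)$ and even $n$, the ratio $M(n,\lceil\tau n\rceil)/2^{n/2}$ lies between $2-o(1)$ and $4+o(1)$.

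\section*{Appendix A}

This appendix contains the proofs of Lemmas~\ref{lem:tools} and \ref{lem:bias}.

\begin{proof}[Proof of Lemma~\ref{lem:tools}]
(a) Take $Q_1\otimes Q_2$. Property (K1) is clear, and $Q_1\otimes Q_2\succeq Q_1\otimes J/r_2\succeq J/(r_1r_2)$. If $M_i$ is the matrix in (K3) for $Q_i$, then that for the product is $M_1\otimes Q_2+Q_1\otimes M_2\succeq0$.

(b) The identity matrix is a $(0,|\Omega|)$-kernel on any set $\Omega$. This settles the case $u^2=4a(1-a)$. Otherwise, complementing if necessary, assume that $w\le\ell/2$ and $a\le\frac12$. Write $u^2=4q(1-q)$ with $0\le q<a$.

We use the following facts about the Johnson scheme \cite{Del}, \cite{MRRW}. The Hahn polynomials $H_0,\dots,H_w$, with $\deg H_i=i$ and $H_i(0)=1$, are orthogonal with respect to the distribution of $d(\x,\y)/2$ for uniform $\x,\y\in S(\ell,w)$. The squared norm of $H_i$ is $1/m_i$, where $m_i=\binom\ell i-\binom\ell{i-1}$. The matrix with entries $H_i(d(\x,\y)/2)$ is positive semidefinite of rank $m_i$. The smallest zero $\zeta_i$ of $H_i$ is positive and strictly decreasing in $i$, and $\zeta_1=w(\ell-w)/\ell$. Finally, if $w/\ell\to a$ and $i/\ell\to q\in(0,a)$, then
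\begin{equation}
\limsup\frac{\zeta_i}{\ell}\le\frac{a(1-a)-q(1-q)}{1+2\sqrt{q(1-q)}} .
\label{eq:zero}
\end{equation}

Let $k=\lfloor q\ell\rfloor$ and $\zeta=\zeta_{k+1}$, and put $K(\xi)=\sum_{i\le k}m_iH_i(\zeta)H_i(\xi)$. The coefficients $m_iH_i(\zeta)$ are positive. Hence $K(d(\x,\y)/2)/K(0)=\langle\psi_\x,\psi_\y\rangle$ for some unit vectors $\psi_\x$ in a real space of dimension $r=\sum_{i\le k}m_i=\binom\ell k$. By the Christoffel--Darboux formula, $(\zeta-\xi)K(\xi)$ is a multiple of $H_{k+1}(\xi)$. Setting $\xi=0$ shows that the multiple is positive.

Define $Q(\x,\y)=\langle\psi_\x,\psi_\y\rangle^2$. Then (K1) holds, and (K3) holds with $D=2\zeta$ by the Schur product theorem. For a real vector $f$, the symmetric $r\times r$ matrix $X=\sum_\x f(\x)\psi_\x\psi_\x^T$ satisfies
$$
f^TQf=\operatorname{tr}(X^2)\ge\frac{(\operatorname{tr}X)^2}r=\frac1r\Bigl(\sum_\x f(\x)\Bigr)^2 ,
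$$
which is (K2). We have $r=2^{g(u^2)\ell+o(\ell)}$. The required bound on $D$ follows from \eqref{eq:zero} if $q>0$, and from the value of $\zeta_1$ if $q=0$.

(c) We may assume $0<\sigma<1$. Given $w/\ell\to a$, write $\ell=\ell_1+\ell_2$ and $w=w_1+w_2$ with $0\le w_i\le\ell_i$, $\ell_1/\ell\to\sigma$ and $w_i/\ell_i\to a_i$. By (a), the subset $\Omega=S(\ell_1,w_1)\times S(\ell_2,w_2)$ of $S(\ell,w)$ has a $(D,r)$-kernel with $D=\delta\ell+o(\ell)$ and $r=2^{\rho\ell+o(\ell)}$.

For a uniformly random permutation $\pi$ of the coordinates, let $Q_\pi$ be the copy of this kernel on $\pi\Omega$, extended by zero. Put $\Lambda=\binom\ell w/|\Omega|$ and $Q=\Lambda\,\E[Q_\pi]$. Each word of $S(\ell,w)$ lies in $\pi\Omega$ with probability $1/\Lambda$, so (K1) holds. Property (K3) is preserved by averaging. Moreover,
$$
f^TQf\ge\frac\Lambda r\,\E\Bigl[\Bigl(\sum_{\x\in\pi\Omega}f(\x)\Bigr)^2\Bigr]\ge\frac1{\Lambda r}\Bigl(\sum_\x f(\x)\Bigr)^2 .
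$$
Thus $Q$ is a $(D,\Lambda r)$-kernel, and $\frac1\ell\log_2\Lambda\to\sfh(a)-\sigma\sfh(a_1)-(1-\sigma)\sfh(a_2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $u$ attain the minimum in \eqref{eq:MRRW}, and put
$$
F=\RM(\delta),\qquad c=1-2\delta,\qquad v=u^2+2\delta(1+u).
$$
Then $F=1-g(v)+g(u^2)$, $\ 1-v=(1+u)(c-u)$, and $c\ge\max\{u,0.24\}$.

\medskip
\underline{Step 1: $F\ge\kappa c(1+u)$.}\ \ With $\xi=\sqrt{1-u^2}$, the second derivative of $u\mapsto g(u^2)$ is $(\operatorname{artanh}\xi-\xi)/(\xi^3\ln2)>0$. At $u=0.28$, this function has value $\sfh(0.02)=0.14144\ldots$ and slope $\frac7{48}\log_249=0.81881\ldots$. Its tangent there shows that $g(u^2)\ge0.818u-0.088$ on $[0,1]$. By \eqref{eq:gprime},
$$
F-\kappa c(1+u)\ \ge\ (1+u)(0.37c-0.72u)+0.818u-0.088 .
$$
The right side increases with $c$, so we may replace $c$ by $\max\{u,0.24\}$. It then becomes
$$
0.0008+0.1868u-0.72u^2\ \text{ on }[0,0.24],\qquad -0.088+0.468u-0.35u^2\ \text{ on }[0.24,1].
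$$
Both pieces are concave. The values at $u=0,\,0.24,\,1$ are $0.0008,\,0.00416,\,0.03$, so both are positive.

\medskip
\underline{Step 2: one sphere.}\ \ Put $\lambda=2F/c$. Then $F+\lambda\delta=\lambda/2$, and $\lambda\ge2\kappa(1+u)$ by Step~1. For $a\in[0,1]$, let $v_a=4a(1-a)$. Call an attainable triple $(a,\delta',\rho')$ \emph{good} if
\begin{equation}
\rho'+\lambda\delta'\le F+\lambda\delta-\kappa(1-v_a).
\label{eq:good}
\end{equation}
The triple $(a,v_a/2,0)$ is attainable by Lemma~\ref{lem:tools}(b), and it is good because $\lambda/2\ge\kappa$. We claim that for every $a$ there is also a good triple with $\delta'\le\delta$.

Suppose first that $v_a\ge v$. Let $a_0\le\frac12$ satisfy $v_{a_0}=v$, so that $a_0\le a\le1-a_0$. By Lemma~\ref{lem:tools}(b), both $(a_0,\delta,g(u^2))$ and $(1-a_0,\delta,g(u^2))$ are attainable. Part (c) then gives $\delta'=\delta$ and
$$
\rho'=g(u^2)+g(v_a)-g(v)=F-(1-g(v_a)).
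$$
This triple is good by \eqref{eq:gprime}.

Suppose next that $u^2\le v_a\le v$. Lemma~\ref{lem:tools}(b) gives
$$
\rho'=g(u^2)=F-(1-g(v))\le F-\kappa(1-v),\qquad \delta'=\delta-\frac{v-v_a}{2(1+u)} .
$$
Since $\lambda\ge2\kappa(1+u)$, inequality \eqref{eq:good} follows.

Finally, suppose that $v_a<u^2$. Lemma~\ref{lem:tools}(b), with $\sqrt{v_a}$ in place of $u$, gives $\delta'=0$ and $\rho'=g(v_a)\le g(u^2)-\kappa(u^2-v_a)$. The previous case, at its endpoint $u^2$, shows that $g(u^2)\le F+\lambda\delta-\kappa(1-u^2)$. Together these give \eqref{eq:good}, and the claim is proved.

\medskip
\underline{Step 3: two spheres.}\ \ If $s\in\{0,1\}$, one factor has length $o(m)$. We give that factor the identity kernel and omit it below. Let $a_i=\lim w_i/\ell_i$, and note that $s(1-v_{a_1})=\mu(s,\beta)$.

For $\sigma\in[0,1]$ and $i=1,2$, combine the triple from the claim with $(a_i,v_{a_i}/2,0)$, using weights $\sigma$ and $1-\sigma$. By Lemma~\ref{lem:tools}(c), the result is attainable with no entropy correction, and so it is good. By Lemma~\ref{lem:tools}(a), the product of the spheres has a $(\delta_\sigma m+o(m),2^{\rho_\sigma m+o(m)})$-kernel, where $\delta_\sigma$ and $\rho_\sigma$ are affine in $\sigma$ and
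$$
\rho_0=0,\qquad\delta_1\le\delta,\qquad\rho_\sigma+\lambda\delta_\sigma\le F+\lambda\delta-\kappa\mu(s,\beta).
$$
If $\delta_0\le\delta$, take $\sigma=0$. Otherwise some $\sigma$ has $\delta_\sigma=\delta$, and then $\rho_\sigma\le F-\kappa\mu(s,\beta)$.
\end{proof}

\section*{Appendix B}

Here we prove Lemma~\ref{lem:opt}. The derivative of $\Gamma_p(\alpha)$ is $1$ for $\alpha<2p$, and $-\log_2(1-p/\alpha)$ for $\alpha>2p$. Hence $\Gamma_p$ is non-decreasing and concave, and the lemma is immediate for $\beta\ge\frac29$. Assume that $\beta<\frac29$. The derivative is also non-decreasing in $p$, and therefore so is $\Gamma_p(\frac29)-\Gamma_p(\beta)$. It thus suffices to treat $p=\frac1{40}$, for which $\Gamma_p(\frac29)<0.1128$.

Put $y=1-4\beta\in(0,1]$. We first show that
\begin{equation}
1-\sfh(s)+\kappa\mu(s,\beta)\ge0.14\,y^2 .
\label{eq:quad}
\end{equation}
If $s\ge\frac12$, then $\mu(s,\beta)\ge\mu(\frac12,\beta)=y^2/2$, because $\mu(s,\beta)$ increases with $s$ for $s\ge2\beta$. This gives \eqref{eq:quad}. If $s\le\frac12$, put $y_1=2(s-2\beta)$ and $y_2=1-2s$, so that $y=y_1+y_2$. Then $\kappa\mu(s,\beta)\ge0.175\,y_1^2$, and $1-\sfh(s)\ge0.72\,y_2^2$ by \eqref{eq:gprime}. Since $\frac1{0.175}+\frac1{0.72}<\frac1{0.14}$, the Cauchy--Schwarz inequality gives \eqref{eq:quad}.

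At $y=0,\ 0.2,\ 0.6,\ 1$, the values of $\Gamma_p\bigl(\frac{1-y}4\bigr)$ are, respectively,
$$
\tfrac14\sfh(\tfrac1{10})>0.1172,\qquad\tfrac15\sfh(\tfrac18)>0.1087,\qquad\tfrac1{10}\sfh(\tfrac14)>0.0811,\qquad0 .
$$
By concavity, $\Gamma_p(\beta)\ge b_0-b_1y$, where $(b_0,b_1)$ equals
$$
(0.1172,\,0.0425),\qquad(0.1225,\,0.069),\qquad(0.20275,\,0.20275)
$$
on the three successive intervals. In each case,
$$
\Gamma_p(\beta)+0.14\,y^2\ \ge\ b_0-\frac{b_1^2}{0.56}\ >\ 0.1139\ >\ \Gamma_p\bigl(\tfrac29\bigr).
$$
Together with \eqref{eq:quad}, this proves the lemma. \qed

\end{document}
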